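# A short convergence proof for Kučera's method of minimizing quadratic functions with separable quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera proposed an active set method for minimizing a strictly convex quadratic function over a product of discs and proved its convergence, with and without adaptive precision control [*Optimization Methods and Software*, **22** (2007), 453–467]. We give one short proof of both theorems under their original hypotheses. Two elementary inequalities show that each deactivation step reduces the error in the objective by a fixed factor. No accumulation points or subsequences are needed, and an explicit linear rate of convergence comes out of the same argument.

*Keywords:* Quadratic function; Separable quadratic constraints; Active set; Turned gradient; Linear convergence

*Mathematics Subject Classification:* 65K05, 90C20

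## 1. Introduction

This note concerns the problem

$$
\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b,\qquad \Omega=\{x\in\mathbb R^{2m}:\|\boldsymbol x_i\|\le g_i,\ i=1,\dots,m\}. \tag{1}
$$

Here $A$ is symmetric positive definite, $b\in\mathbb R^{2m}$, the radii $g_i$ are positive, and $\boldsymbol x_1,\dots,\boldsymbol x_m\in\mathbb R^2$ are disjoint pairs of entries of $x$. Such constraints model isotropic friction in three-dimensional contact problems.

Kučera [1] adapted Polyak's active set method [2] to (1), releasing constraints by a step along the *turned boundary gradient*. Because the boundary is curved, the method need not terminate. The main results of [1], Theorems 4.1 and 4.2, state that it converges, with exact tests and with adaptive precision control respectively. The proof there splits the decrease of $f$ into three cases, follows these cases along nested subsequences, and verifies the Karush–Kuhn–Tucker conditions at an accumulation point. We know of no other proof for this algorithm. Later work [3, 4], which builds on Dostál and Schöberl [5], obtains linear rates in terms of the spectrum of $A$ for different algorithms, in which gradient projections change the active set.

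Two observations make the limiting argument unnecessary. First, the largest feasible steplength for a released pair is exactly the radius divided by the norm of the corresponding pair of the gradient, so it is bounded away from zero. Second, the turned gradient bounds the error in $f$ at every feasible point. Together they show that each release is a contraction of this error.

Pairing a decrease estimate with an error bound is a standard technique; see, e.g., Luo and Tseng [6]. Our error bound is a version of Polyak's inequality [7], whose analogue for the projected gradient is familiar from Dostál's work [8]. Three small computations are taken from [1]; they are identified and reproved below. No outside result is used in the proofs.

Section 2 fixes the notation, section 3 proves the two inequalities, and section 4 states the algorithm and deduces its convergence. Section 5 contains comments.

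## 2. Notations and preliminaries

Since $\Omega$ is compact and convex and $f$ is strictly convex, (1) has a unique solution $\bar x$. We write $\lambda>0$ for the smallest eigenvalue of $A$, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Bold symbols denote the pairs of a vector.

Let $x\in\Omega$ and $r=r(x)=Ax-b$. An index $i$ is *active* if $\|\boldsymbol x_i\|=g_i$ and *free* otherwise. The set of active indices is $\mathcal A(x)$. The *turned gradient* $\nu=\nu(x)$ of [1] is given by

$$
\boldsymbol\nu_i=\boldsymbol r_i+\rho_i\boldsymbol x_i,\qquad
\rho_i=\begin{cases}\|\boldsymbol r_i\|/g_i& \text{if $i$ is active},\\ 0&\text{if $i$ is free}.\end{cases}
$$

We split it as $\nu=\varphi+\beta$. The *free gradient* $\varphi$ keeps the free pairs of $\nu$, the *turned boundary gradient* $\beta$ keeps the active pairs, and their other pairs are zero. Thus $\|\nu\|^2=\|\varphi\|^2+\|\beta\|^2$. Put $\mathcal D(x)=\{i:\boldsymbol\beta_i\ne0\}$. Since $\|x\|\le\|g\|$ on $\Omega$, where $g=(g_1,\dots,g_m)^\top$, we have

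$$
0\le\rho_i\le M:=\frac{\|A\|\,\|g\|+\|b\|}{\min_j g_j}. \tag{2}
$$

Fix $\eta,\delta\in(0,1)$. The *deactivation step* of [1] sends $x$ to $x^+=x-d$, where $\boldsymbol d_i=0$ for $i\notin\mathcal D(x)$ and

$$
\boldsymbol d_i=\alpha_i\boldsymbol\beta_i,\qquad
\alpha_i=\min\Big\{\frac{\eta}{\|A\|},\ \delta\widetilde\alpha_i\Big\},\qquad
\widetilde\alpha_i=\frac{2\boldsymbol x_i^\top\boldsymbol\beta_i}{\|\boldsymbol\beta_i\|^2}
\qquad\text{for } i\in\mathcal D(x). \tag{3}
$$

## 3. Properties of the turned gradient

The first lemma bounds the gain of a deactivation step from below.

**Lemma 3.1.** *For every $x\in\Omega$ we have $x^+\in\Omega$, $\mathcal A(x^+)=\mathcal A(x)\setminus\mathcal D(x)$ and*

$$
f(x)-f(x^+)\ge c\,\|\beta(x)\|^2,\qquad\text{where}\quad c=\frac{1-\eta}{2}\min\Big\{\frac{\eta}{\|A\|},\frac{\delta}{M}\Big\}.
$$

*Proof.* Let $i\in\mathcal D(x)$. The vectors $\boldsymbol r_i$ and $\rho_i\boldsymbol x_i$ have the same length, so their difference is orthogonal to their sum $\boldsymbol\beta_i$. Therefore

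$$
\boldsymbol r_i^\top\boldsymbol\beta_i=\rho_i\boldsymbol x_i^\top\boldsymbol\beta_i=\tfrac12\|\boldsymbol\beta_i\|^2>0. \tag{4}
$$

This gives $\widetilde\alpha_i=1/\rho_i\ge1/M$. In particular $0<\alpha_i<\widetilde\alpha_i$, so

$$
\|\boldsymbol x_i^+\|^2=g_i^2-\alpha_i(\widetilde\alpha_i-\alpha_i)\|\boldsymbol\beta_i\|^2<g_i^2 .
$$

The other pairs do not move, which proves the first two assertions. Finally, by (4) and $\alpha_i\|A\|\le\eta$,

$$
f(x)-f(x^+)=r^\top d-\tfrac12d^\top Ad\ \ge\ r^\top d-\tfrac12\|A\|\|d\|^2\ \ge\ \frac{1-\eta}{2}\sum_{i\in\mathcal D(x)}\alpha_i\|\boldsymbol\beta_i\|^2, \tag{5}
$$

and each $\alpha_i$ in the sum is at least $\min\{\eta/\|A\|,\delta/M\}$. ∎

The second lemma bounds what remains to be gained.

**Lemma 3.2.** *For every $x\in\Omega$,*

$$
\frac\lambda2\|x-\bar x\|^2\le f(x)-f(\bar x)\le\frac{\|\nu(x)\|^2}{2\lambda}.
$$

*Proof.* Put $e=x-\bar x$. On $[0,1]$ the function $t\mapsto f(\bar x+te)$ is smallest at $t=0$, so $r(\bar x)^\top e\ge0$. The left inequality follows from $f(x)-f(\bar x)=r(\bar x)^\top e+\frac12e^\top Ae$.

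For active $i$ we have $\boldsymbol x_i^\top\boldsymbol e_i=g_i^2-\boldsymbol x_i^\top\bar{\boldsymbol x}_i\ge0$. Hence $r^\top e\le\nu^\top e$, and

$$
f(x)-f(\bar x)=r^\top e-\tfrac12e^\top Ae\le\|\nu\|\|e\|-\frac\lambda2\|e\|^2\le\frac{\|\nu\|^2}{2\lambda}. \qquad\blacksquare
$$

The identity $\boldsymbol r_i^\top\boldsymbol\beta_i=\frac12\|\boldsymbol\beta_i\|^2$, the estimate (5) and the left inequality of Lemma 3.2 appear in [1] as Lemma 3.2, (10) and (14). The formula $\widetilde\alpha_i=1/\rho_i$ and the right inequality are the added ingredients.

## 4. Algorithm and convergence

Let $W(x)=\{y\in\mathbb R^{2m}:\boldsymbol y_i=\boldsymbol x_i\text{ for all }i\in\mathcal A(x)\}$ be the face at $x$. The following scheme is Algorithm 4.1 of [1] when $\gamma=0$, and its variant with adaptive precision control when $\gamma>0$.

**Algorithm 4.1.** *Start from $x^0\in\Omega$. Stop if $\nu(x^k)=0$. Otherwise let $y$ denote the minimizer of $f$ on $W(x^k)$, and take the step that applies.*

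- ***Minimization.*** *If $\|\varphi(x^k)\|>\gamma\|\beta(x^k)\|$ and $y\in\Omega$, put $x^{k+1}=y$.*
- ***Expansion.*** *If $\|\varphi(x^k)\|>\gamma\|\beta(x^k)\|$ and $y\notin\Omega$, choose any $x^{k+1}\in\Omega$ with $f(x^{k+1})<f(x^k)$ and $\mathcal A(x^{k+1})\supsetneq\mathcal A(x^k)$.*
- ***Deactivation.*** *If $\|\varphi(x^k)\|\le\gamma\|\beta(x^k)\|$, put $x^{k+1}=(x^k)^+$ as in* (3).

Each step can be carried out within $\Omega$ and does not increase $f$. For deactivation this is Lemma 3.1. In the other two cases $\varphi(x^k)\neq0$, so $y\ne x^k$ and $f$ decreases strictly along the segment from $x^k$ to $y$. If $y\notin\Omega$, the last feasible point of this segment is an admissible expansion, since the active pairs stay fixed and some free pair reaches its circle.

The next theorem contains Theorems 4.1 and 4.2 of [1].

**Theorem 4.1.** *Let $x^0\in\Omega$, $\eta,\delta\in(0,1)$ and $\gamma\ge0$. Every sequence generated by Algorithm 4.1 either ends at $\bar x$ or converges to $\bar x$. More precisely, with $q=1-2\lambda c/(1+\gamma^2)\in(0,1)$, each iterate satisfies*

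$$
\frac\lambda2\|x^k-\bar x\|^2\le f(x^k)-f(\bar x)\le q^{\lfloor k/(m+1)\rfloor}\big(f(x^0)-f(\bar x)\big). \tag{6}
$$

*Proof.* We have $q\in(0,1)$ because $0<2\lambda c\le(1-\eta)\eta<1$. Lemma 3.2 gives the left inequality in (6), and shows that $x^k=\bar x$ if the algorithm stops at $x^k$.

At a deactivation step $\|\nu(x^k)\|^2\le(1+\gamma^2)\|\beta(x^k)\|^2$, so the two lemmas give

$$
f(x^k)-f(x^{k+1})\ge\frac{c}{1+\gamma^2}\|\nu(x^k)\|^2\ge(1-q)\big(f(x^k)-f(\bar x)\big).
$$

Thus a deactivation multiplies the error $f(x^k)-f(\bar x)$ by at most $q$, and no other step increases it.

It remains to see that any $m+1$ consecutive steps include a deactivation. A step from a point with $\varphi=0$ is always a deactivation. Now $\varphi=0$ after a minimization, because $r(y)$ vanishes on the pairs that were free and the active pairs stay active. Also $\varphi=0$ after $m$ consecutive expansions, because no free index is left. So if the first $m$ steps include no deactivation, one of the $m+1$ steps starts from a point with $\varphi=0$. This proves (6), and with it the convergence. ∎

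## 5. Conclusions and comments

The proof above is complete; the following comments are not needed for it.

*Remark 1 (inexact minimization).* The minimization step may be replaced by a move to any feasible point that does not increase $f$ and satisfies $\|\varphi\|\le\gamma\|\beta\|$. Such a move is again followed by a deactivation or a stop, so (6) is unchanged.

*Remark 2 (a better factor for $\gamma=0$).* Through $M$, the factor $q$ depends on $b$ and $g$. For $\gamma=0$ this dependence can be removed. In the proof of Lemma 3.2, the inequality $\|\boldsymbol x_i-\boldsymbol e_i\|\le\|\boldsymbol x_i\|$ for active $i$ gives the sharper bound $\boldsymbol x_i^\top\boldsymbol e_i\ge\frac12\|\boldsymbol e_i\|^2$. Hence

$$
f(x)-f(\bar x)\le\sum_{i=1}^m\Big(\boldsymbol\nu_i^\top\boldsymbol e_i-\frac{\lambda+\rho_i}{2}\|\boldsymbol e_i\|^2\Big)\le\sum_{i=1}^m\frac{\|\boldsymbol\nu_i\|^2}{2(\lambda+\rho_i)}.
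$$

At a deactivation with $\gamma=0$ we have $\nu=\beta$. Moreover $\alpha_i(\lambda+\rho_i)\ge\min\{\eta\lambda/\|A\|,\delta\}$ for $i\in\mathcal D(x)$, since $\widetilde\alpha_i=1/\rho_i$. Comparison with (5) shows that (6) then holds with

$$
q=1-(1-\eta)\min\{\eta\lambda/\|A\|,\ \delta\}.
$$

The exponent in (6) still involves $m$, so this does not match the dimension-independent estimates for the projection methods of [3, 4].

*Remark 3 (geometric meaning).* For $i\in\mathcal D(x)$, the formula $\widetilde\alpha_i=1/\rho_i$ says that $\boldsymbol x_i-\widetilde\alpha_i\boldsymbol\beta_i=-g_i\boldsymbol r_i/\|\boldsymbol r_i\|$. This point minimizes $\boldsymbol z\mapsto\boldsymbol r_i^\top\boldsymbol z$ over the $i$th disc. Deactivation is therefore a Frank–Wolfe step [9] on the pairs in $\mathcal D(x)$, with a separate steplength for each pair. Linear rates for other blockwise Frank–Wolfe schemes, under an angle condition and an error bound, are proved in [10].
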